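\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbH}{\mathbb{H}}
\newcommand{\dbL}{\mathbb{L}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbV}{\mathbb{V}}
\newcommand{\dbX}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{\bf A Short Proof of the Hamiltonian Characterization\\ of Set Values for Games with Drift Controls}
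\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a nonzero sum stochastic differential game with drift controls and bounded, uniformly continuous data. Qiao and Zhang proved that, if the set valued Hamiltonian is nonempty and continuous, then the set value of the game is described by backward SDEs driven by approximate selectors of the Hamiltonian. We give a short proof of their theorem. We write the Hamiltonian as the zero set of a continuous scalar function, and derive both inclusions from one Girsanov identity and one pointwise inequality. A separate argument shows that the theorem remains true for every Hamiltonian with nonempty values, continuous or not. We also recover their description by Lipschitz selectors, under their approximation condition.
\end{abstract}

\noindent{\bf Keywords.} Nonzero sum games, approximate Nash equilibria, set values, gap function, backward SDEs

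\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A15, 60H10, 49J53

\section{Introduction}

A nonzero sum game may have many equilibria in the sense of Nash \cite{Nash}, with different payoffs, or it may have none. It is therefore natural to collect all limits of payoffs of approximate equilibria into a single set. For stochastic differential games this idea appears in Buckdahn-Cardaliaguet-Rainer \cite{BCR}, and Feinstein-Rudloff-Zhang \cite{FRZ} developed the dynamic theory of the resulting set value.

Individual equilibria have long been built from equilibria of a static game, by way of backward SDEs (BSDEs); see for instance Hamadene-Lepeltier-Peng \cite{HLP} and Hamadene-Mu \cite{HM}. Qiao-Zhang \cite{QZ} showed that the static game determines the entire set value. They call the set value of the static game the set valued Hamiltonian, and they work with drift controls and bounded, uniformly continuous data, as we do throughout. Their main theorem \cite[Theorem 3.3]{QZ} assumes that the Hamiltonian is nonempty and continuous. It states that a vector lies in the set value exactly when it is the initial value of BSDEs whose drivers come arbitrarily close to the Hamiltonian.

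Our purpose is to simplify the proof. The argument in \cite{QZ}, the only one known to us, has four technical parts. Controls are constructed by stopping times, a partition of the state space, truncation, and approximation by continuous processes. Best responses are represented by nonlinear BSDEs, which are then linearized. A set valued Dini lemma compares the Hamiltonian with its approximations on compact sets. Finally, a localization argument estimates the exceptional events.

We work instead with a scalar gap function, which is always continuous and vanishes exactly on the graph of the Hamiltonian. Controls are then obtained by taking the first suitable action in a fixed dense sequence. Deviations are evaluated by a single Girsanov identity, so that no best response equation is needed. The Dini lemma and the localization are both replaced by one global inequality, which holds because a positive continuous function on a compact set has a positive minimum. The proof uses only basic stochastic calculus and the standard estimate for linear BSDEs, and it invokes no result of \cite{QZ}.

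We add two complements, neither of which is needed for the main proof. First, the theorem holds whenever the Hamiltonian has nonempty values. This answers the question in \cite[Remark 2.10 (ii)]{QZ} of whether continuity can be relaxed. Second, under the approximation condition of \cite[Assumption 4.1]{QZ}, we deduce the description of the set value by Lipschitz selectors, which covers the singleton and separable cases.

Several ingredients are borrowed. From \cite{QZ} we keep the plan of the two inclusions, the driver attached to an approximate equilibrium and its shift by a constant, and the observation that the integrated static regret is small under an equivalent measure. Choosing the first suitable index is a standard device, which \cite[Theorem 4.8]{QZ} applies to selectors. The Girsanov identity is the usual verification formula of stochastic control. Measuring the failure of equilibrium by a scalar function goes back to Nikaid\^o-Isoda \cite{NI}, and our gap function is a static analogue of the duality in \cite{FRZ}, where the set value is the zero set of an auxiliary value function. The global inequality is modeled on Ehrling's lemma in functional analysis.

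We set up the game and the tools in \S\ref{sect-setting} and prove the main theorem in \S\ref{sect-continuous}. Continuity is removed in \S\ref{sect-general}, and \S\ref{sect-Lipschitz} treats Lipschitz selectors.

\section{The game, its Hamiltonian, and the gap function}
\label{sect-setting}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,\dbP)$, with augmented filtration $\dbF=(\cF_t)_{0\le t\le T}$. The state process is $X:=B$. Player $i\in\{1,\dots,N\}$ has a nonempty action set $A_i$ in a Euclidean space, and $\cA_i$ is the set of $A_i$-valued progressively measurable processes. Put $A:=\prod_i A_i$ and $\cA:=\prod_i\cA_i$. We write $(a^{-i},c)$ for the vector $a$ with its $i$-th entry changed to $c$. The data are
\[
b:[0,T]\times\dbR^d\times A\to\dbR^d,\qquad f:[0,T]\times\dbR^d\times A\to\dbR^N,\qquad g:\dbR^d\to\dbR^N .
\]

\begin{assum}\label{assum-standing}
The functions $b$, $f$ and $g$ are bounded and uniformly continuous.
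\end{assum}

This is assumed in the whole paper. The letter $C$ denotes positive constants depending only on $T,d,N$ and the bounds of the data. We set $\|\varphi\|_p^p:=\dbE\int_0^T|\varphi_t|^p\,dt$, and $\dbL^2(\dbF;\dbR^m)$ is the space of progressively measurable $\dbR^m$-valued processes with $\|\varphi\|_2<\infty$.

For $\alpha\in\cA$, let $M^\alpha$ be the value at time $T$ of the stochastic exponential of $\int_0^\cdot b(t,X_t,\alpha_t)\cdot dB_t$. Let $\dbE^\alpha$ be the expectation under $d\dbP^\alpha:=M^\alpha d\dbP$. The payoff vector is
\[
J(\alpha):=\dbE^\alpha\Big[g(X_T)+\int_0^Tf(t,X_t,\alpha_t)\,dt\Big].
\]
We call $\alpha$ an $\e$-equilibrium, and write $\alpha\in\cE_\e$, if $J_i(\alpha^{-i},\tilde\alpha^i)\le J_i(\alpha)+\e$ for all $i$ and $\tilde\alpha^i\in\cA_i$. The \emph{set value} is
\[
\dbV:=\bigcap_{\e>0}\big\{y\in\dbR^N:\ |y-J(\alpha)|<\e\text{ for some }\alpha\in\cE_\e\big\}.
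\]

For $\theta=(t,x,z)\in\dbX:=[0,T]\times\dbR^d\times\dbR^{dN}$ and $a\in A$, the payoffs and regrets of the static game are
\[
h_i(\theta,a):=f_i(t,x,a)+b(t,x,a)\cdot z^i,\qquad
r_i(\theta,a):=\sup_{c\in A_i}h_i\big(\theta,(a^{-i},c)\big)-h_i(\theta,a)\ge0 .
\]
Put $h:=(h_1,\dots,h_N)$ and $r:=\max_i r_i$, so that $a$ is a static $\e$-equilibrium exactly when $r(\theta,a)\le\e$. The \emph{set valued Hamiltonian} is
\[
\dbH(\theta):=\bigcap_{\e>0}\big\{w\in\dbR^N:\ |w-h(\theta,a)|<\e\text{ and }r(\theta,a)\le\e\text{ for some }a\in A\big\}.
\]
As $b$ and $f$ are bounded, there is a constant $C_0$ such that
\begin{equation}\label{growth}
|h(\theta,a)|\le C_0(1+|z|),\qquad\text{and hence}\qquad |w|\le C_0(1+|z|)\ \text{ for }w\in\dbH(\theta).
\end{equation}
We denote by $d(w,\dbH(\theta))$ the distance from $w$ to $\dbH(\theta)$. The main theorem of \cite{QZ} has one further hypothesis.

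\begin{assum}\label{assum-H}
The map $\dbH$ has nonempty values and is continuous for the Hausdorff distance.
\end{assum}

We now introduce the \emph{gap function}
\[
\Phi(\theta,w):=\inf_{a\in A}\big[\,|w-h(\theta,a)|+r(\theta,a)\,\big],\qquad(\theta,w)\in\dbX\times\dbR^N .
\]

\begin{lem}\label{lem-gap}
The function $\Phi$ is continuous, and $\Phi(\theta,w)=0$ if and only if $w\in\dbH(\theta)$. Moreover,
\begin{equation}\label{gap}
\Phi(\theta,w)\le d\big(w,\dbH(\theta)\big),\qquad \Phi\big(\theta,h(\theta,a)\big)\le r(\theta,a).
\end{equation}
\end{lem}

\begin{proof}
For bounded $z$, the function $h$ is uniformly continuous in $(\theta,a)$. Suprema and infima preserve a common modulus of continuity, so $r_i$, $r$ and $\Phi$ are also uniformly continuous for bounded $z$. The description of the zero set restates the definition of $\dbH$. The first inequality follows since $\Phi$ is $1$-Lipschitz in $w$, and the second is immediate.
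\end{proof}

Every control that we construct comes from the following rule.

\begin{lem}\label{lem-select}
Let $S$ be $A$ or one of the $A_i$. Let $D$ and $F(s)$, $s\in S$, be real progressively measurable processes. Suppose that, for every $(t,\omega)$, the map $s\mapsto F_t(s)$ is continuous and $\inf_{s\in S}F_t(s)<D_t$. Then $F_t(\sigma_t)<D_t$ for some $S$-valued progressively measurable process $\sigma$.
\end{lem}

\begin{proof}
Fix a dense sequence $(s_k)$ in $S$, and let $\sigma_t$ be its first term with $F_t(s_k)<D_t$.
\end{proof}

We turn to BSDEs. By martingale representation, each $\eta\in\dbL^2(\dbF;\dbR^N)$ determines a unique square integrable solution of
\begin{equation}\label{BSDE}
Y^\eta_t=g(X_T)+\int_t^T\eta_s\,ds-\int_t^TZ^\eta_s\,dB_s .
\end{equation}
We write $\Theta^\eta_t:=(t,X_t,Z^\eta_t)$. The next identity compares any driver with any control.

\begin{lem}\label{lem-identity}
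For all $\eta\in\dbL^2(\dbF;\dbR^N)$ and $\beta\in\cA$,
\begin{equation}\label{identity}
J(\beta)-Y^\eta_0=\dbE^\beta\int_0^T\big[h(\Theta^\eta_t,\beta_t)-\eta_t\big]\,dt .
\end{equation}
\end{lem}

\begin{proof}
By Girsanov's theorem, $B^\beta:=B-\int_0^\cdot b(t,X_t,\beta_t)\,dt$ is a $\dbP^\beta$-Brownian motion. Equation \eqref{BSDE} gives
\[
g(X_T)+\int_0^Tf(t,X_t,\beta_t)\,dt=Y^\eta_0+\int_0^T\big[h(\Theta^\eta_t,\beta_t)-\eta_t\big]\,dt+\int_0^TZ^\eta_t\,dB^\beta_t .
\]
Since $M^\beta\in L^2(\dbP)$, the variable $\big(\int_0^T(|\eta_t|^2+|Z^\eta_t|^2)\,dt\big)^{1/2}$ is $\dbP^\beta$-integrable. By the Burkholder-Davis-Gundy inequality, all terms are then $\dbP^\beta$-integrable and the last one has mean zero.
\end{proof}

We close with two standard estimates. First, $b$ is bounded, so $\dbE[(M^\beta)^3+(M^\beta)^{-1}]\le C$ for all $\beta\in\cA$. The H\"older and Cauchy-Schwarz inequalities then give, for every measurable process $\varphi\ge0$,
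\begin{equation}\label{change}
\dbE^\beta\int_0^T\varphi_t\,dt\le C\|\varphi\|_{3/2},\qquad
\dbE\int_0^T\sqrt{\varphi_t}\,dt\le C\Big(\dbE^\beta\int_0^T\varphi_t\,dt\Big)^{1/2}.
\end{equation}
Second, for $\alpha\in\cA$ the linear BSDE with terminal value $g(X_T)$ and driver $z\mapsto h(t,X_t,z,\alpha_t)$ has bounded coefficients. It therefore has a unique square integrable solution $(Y^\alpha,Z^\alpha)$, and
\begin{equation}\label{Zbound}
\|Z^\alpha\|_2\le C;
\end{equation}
see \cite{PP} or \cite[Chapter 4]{Zhang}. Put $\Theta^\alpha_t:=(t,X_t,Z^\alpha_t)$ and $\eta^\alpha_t:=h(\Theta^\alpha_t,\alpha_t)$. Then $(Y^\alpha,Z^\alpha)$ solves \eqref{BSDE} with $\eta=\eta^\alpha\in\dbL^2(\dbF;\dbR^N)$, and \eqref{identity} with $\beta=\alpha$ shows that $Y^\alpha_0=J(\alpha)$.

\section{The case of a continuous Hamiltonian}
\label{sect-continuous}

We begin with two estimates. The first says that a static action with small regret has a payoff close to $\dbH$. It is the only step in which the continuity of $\dbH$ matters.

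\begin{prop}\label{prop-static}
Under Assumptions \ref{assum-standing} and \ref{assum-H}, for each $\delta>0$ there is a finite constant $C_\delta$ such that, for all $\theta=(t,x,z)\in\dbX$ and $a\in A$,
\[
d^{3/2}\big(h(\theta,a),\dbH(\theta)\big)\le\delta\big(1+|x|^2+|z|^2\big)+C_\delta\sqrt{r(\theta,a)} .
\]
\end{prop}

\begin{proof}
The function $\Psi(\theta,w):=d^{3/2}(w,\dbH(\theta))$ is continuous by Assumption \ref{assum-H}. Hence
\[
K:=\big\{(\theta,w):\ |w|\le C_0(1+|z|),\ \ \Psi(\theta,w)\ge\delta(1+|x|^2+|z|^2)\big\}
\]
is closed. It is also bounded, since $\Psi\le[2C_0(1+|z|)]^{3/2}$ on $K$ by \eqref{growth}. On $K$ we have $w\notin\dbH(\theta)$, so $\Phi>0$ there. By compactness, $\Psi\le C_\delta\sqrt\Phi$ on $K$ for some $C_\delta>0$.

Now take $w=h(\theta,a)$. If $(\theta,w)\in K$, then $\Psi(\theta,w)\le C_\delta\sqrt{r(\theta,a)}$ by \eqref{gap}. Otherwise $\Psi(\theta,w)<\delta(1+|x|^2+|z|^2)$.
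\end{proof}

The second estimate says that the static regret is small along an approximate equilibrium.

\begin{prop}\label{prop-regret}
Under Assumption \ref{assum-standing}, every $\alpha\in\cE_\e$ satisfies
\[
\dbE\int_0^T\sqrt{r(\Theta^\alpha_t,\alpha_t)}\,dt\le C\sqrt\e .
\]
\end{prop}

\begin{proof}
Fix $i$. By the definition of $r_i$ and Lemma \ref{lem-select}, there is a deviation $\beta=(\alpha^{-i},\tilde\alpha^i)$ with
\[
r_i(\Theta^\alpha_t,\alpha_t)<h_i(\Theta^\alpha_t,\beta_t)-h_i(\Theta^\alpha_t,\alpha_t)+\e .
\]
Identity \eqref{identity} with $\eta=\eta^\alpha$ yields
\[
\dbE^\beta\int_0^Tr_i(\Theta^\alpha_t,\alpha_t)\,dt\le J_i(\beta)-J_i(\alpha)+T\e\le(1+T)\e .
\]
Apply the second inequality in \eqref{change}, and use $\sqrt r\le\sum_i\sqrt{r_i}$.
\end{proof}

We can now prove the theorem of Qiao and Zhang.

\begin{thm}[{\cite[Theorem 3.3]{QZ}}]\label{thm-main}
Under Assumptions \ref{assum-standing} and \ref{assum-H},
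\begin{equation}\label{main}
\dbV=\bigcap_{\e>0}\big\{Y^\eta_0:\ \eta\in\Xi_\e\big\},
\end{equation}
where
\[
\Xi_\e:=\Big\{\eta\in\dbL^2(\dbF;\dbR^N):\ \dbE\int_0^Td^{3/2}\big(\eta_t,\dbH(t,X_t,Z^\eta_t)\big)\,dt\le\e\Big\}.
\]
\end{thm}

\begin{proof}
(i) Let $y$ belong to the right side of \eqref{main}. Given $\e>0$, take $\eta\in\Xi_\e$ with $Y^\eta_0=y$, and put $D_t:=d(\eta_t,\dbH(\Theta^\eta_t))+\e$. By \eqref{gap} we have $\Phi(\Theta^\eta_t,\eta_t)<D_t$. Lemma \ref{lem-select} thus provides $\alpha\in\cA$ with
\[
|\eta_t-h(\Theta^\eta_t,\alpha_t)|+r(\Theta^\eta_t,\alpha_t)<D_t .
\]
For every player $i$ and every deviation $\beta=(\alpha^{-i},\tilde\alpha^i)$, it follows that
\[
h_i(\Theta^\eta_t,\beta_t)-\eta^i_t\le h_i(\Theta^\eta_t,\alpha_t)+r(\Theta^\eta_t,\alpha_t)-\eta^i_t<D_t .
\]
Insert these two bounds in \eqref{identity}, and use the first inequality in \eqref{change}. Since $\|D\|_{3/2}\le\e^{2/3}+T^{2/3}\e$, we obtain
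\[
|J(\alpha)-y|\le\kappa,\qquad J_i(\beta)\le y_i+\kappa,\qquad\text{where }\kappa:=C(\e^{2/3}+\e).
\]
Hence $\alpha\in\cE_{2\kappa}$. As $\kappa\to0$ when $\e\to0$, we conclude that $y\in\dbV$.

\smallskip
(ii) Let $y\in\dbV$ and $\delta,\e>0$. Take $\alpha\in\cE_\e$ with $|y-J(\alpha)|<\e$, and put
\[
\eta:=\eta^\alpha+\frac{y-J(\alpha)}{T}.
\]
Adding a constant to the driver in \eqref{BSDE} does not change $Z$. Thus $\Theta^\eta=\Theta^\alpha$ and $Y^\eta_0=y$. We integrate Proposition \ref{prop-static} along $(\Theta^\alpha,\alpha)$, and use \eqref{Zbound} and Proposition \ref{prop-regret}:
\begin{align*}
\dbE\int_0^Td^{3/2}\big(\eta_t,\dbH(\Theta^\eta_t)\big)\,dt
&\le C\e^{3/2}+2\,\dbE\int_0^Td^{3/2}\big(h(\Theta^\alpha_t,\alpha_t),\dbH(\Theta^\alpha_t)\big)\,dt\\
&\le C\big[\e^{3/2}+\delta+C_\delta\sqrt\e\,\big].
\end{align*}
The last expression can be made arbitrarily small by choosing first $\delta$ and then $\e$. So $y$ belongs to the right side of \eqref{main}.
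\end{proof}

\section{The case of a possibly discontinuous Hamiltonian}
\label{sect-general}

Without continuity, a small regret need not place $h(\theta,a)$ near $\dbH(\theta)$. For fixed $(t,x)$ and bounded $z$, however, it still places the pair $(z,h(\theta,a))$ near the graph of $\dbH(t,x,\cdot)$. We therefore perturb $Z$ together with the driver. The resulting error in the terminal value is cancelled by a drift on a short final interval, a familiar device in controllability arguments.

\begin{thm}\label{thm-general}
Suppose that Assumption \ref{assum-standing} holds and that $\dbH(\theta)\ne\emptyset$ for all $\theta\in\dbX$. Then \eqref{main} holds.
\end{thm}

\begin{proof}
By Lemma \ref{lem-gap} and \eqref{growth}, $\dbH$ has a closed graph and is locally bounded. So $(\theta,w)\mapsto d(w,\dbH(\theta))$ is lower semicontinuous, hence Borel. Thus $\Xi_\e$ is well defined, and part (i) of the preceding proof applies unchanged. For the other inclusion, fix $y\in\dbV$ and put
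\[
G(t,x):=\{(z,w):\ w\in\dbH(t,x,z)\},\qquad\mu:=dt\times d\dbP .
\]

We use Castaing's representation \cite[Theorems 14.3 and 14.5]{RW}: if a map $G$ has nonempty closed values in a Euclidean space, and $\{G\cap K\ne\emptyset\}$ is measurable for each compact $K$, then $G=\cl\{\gamma_k:k\ge1\}$ pointwise for some measurable functions $\gamma_k$. Our $G$ has a closed graph, so the sets $\{G\cap K\ne\emptyset\}$ are closed, and we obtain Borel functions $\gamma_k(t,x)$.

\smallskip
{\bf Step 1.} Take $\alpha^n\in\cE_{4^{-n}}$ with $J(\alpha^n)\to y$, and write $(Z^n,\eta^n):=(Z^{\alpha^n},\eta^{\alpha^n})$. The distance from this pair to $G$ is
\[
D^n_t:=\inf_k\big|(Z^n_t,\eta^n_t)-\gamma_k(t,X_t)\big| .
\]
We claim that $D^n\to0$ in $\mu$-measure. By Proposition \ref{prop-regret} and \eqref{gap}, the series $\sum_n\Phi(t,X_t,Z^n_t,\eta^n_t)^{1/2}$ is $\mu$-integrable, so its terms tend to zero $\mu$-a.e. At any such point $(t,\omega)$, every cluster point of $(Z^n_t,\eta^n_t)$ lies in $G(t,X_t)$, by Lemma \ref{lem-gap}. Together with \eqref{growth}, this gives $D^n\1_{\{|Z^n|\le R\}}\to0$ $\mu$-a.e.\ for every $R>0$. The claim follows, since $\mu(|Z^n|>R)\le CR^{-2}$ by \eqref{Zbound}.

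\smallskip
{\bf Step 2.} Let $0<\delta<\min(1,T)$. Fix $n$ with $|y-J(\alpha^n)|\le\delta$ and $\mu(D^n\ge\delta)\le\delta$. Then
\[
\Gamma:=\{(t,\omega):\ t<T-\delta,\ D^n_t(\omega)<\delta\}\qquad\text{satisfies}\qquad\mu(\Gamma^c)\le2\delta .
\]
On $\Gamma$, let $(\hat Z_t,\hat\eta_t)$ be the first $\gamma_k(t,X_t)$ at distance less than $\delta$ from $(Z^n_t,\eta^n_t)$. Outside $\Gamma$, let $(\hat Z_t,\hat\eta_t):=(Z^n_t,\eta^n_t)$. The random vector
\[
\xi:=y-J(\alpha^n)-\int_0^{T-\delta}(\hat\eta_t-\eta^n_t)\,dt+\int_0^{T-\delta}(\hat Z_t-Z^n_t)\,dB_t
\]
is $\cF_{T-\delta}$-measurable, and $\dbE|\xi|^2\le C\delta^2$. Hence $\eta:=\hat\eta+\delta^{-1}\xi\1_{[T-\delta,T]}$ belongs to $\dbL^2(\dbF;\dbR^N)$, and $\|\eta-\hat\eta\|_2^2\le C\delta$. By the choice of $\xi$,
\[
y-\int_0^T\eta_t\,dt+\int_0^T\hat Z_t\,dB_t=J(\alpha^n)-\int_0^T\eta^n_t\,dt+\int_0^TZ^n_t\,dB_t=g(X_T).
\]
Uniqueness for \eqref{BSDE} gives $Y^\eta_0=y$ and $Z^\eta=\hat Z$. On $\Gamma$ we have $\hat\eta_t\in\dbH(t,X_t,\hat Z_t)$. Outside $\Gamma$ we use \eqref{growth} and the nonemptiness of $\dbH$. Thus
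\[
d\big(\eta_t,\dbH(\Theta^\eta_t)\big)\le|\eta_t-\hat\eta_t|+2C_0(1+|Z^n_t|)\1_{\Gamma^c}.
\]
H\"older's inequality and \eqref{Zbound} now give
\[
\dbE\int_0^Td^{3/2}\big(\eta_t,\dbH(\Theta^\eta_t)\big)\,dt\le C\delta^{3/4}+C\mu(\Gamma^c)^{1/4}\le C\delta^{1/4}.
\]
As $\delta$ is arbitrarily small, $y$ belongs to the right side of \eqref{main}.
\end{proof}

\section{The case of Lipschitz selectors}
\label{sect-Lipschitz}

For completeness we deduce the descriptions of $\dbV$ in \cite[\S4]{QZ}, along the route taken there. For $L\ge0$, let $\cH_L$ consist of the progressively measurable maps
\[
H:[0,T]\times C([0,T];\dbR^d)\times\dbR^{dN}\to\dbR^N
\]
that are $L$-Lipschitz in $z$ and satisfy $H(t,\mathbf x,z)\in\dbH(t,\mathbf x_t,z)$ everywhere. By \eqref{growth} and \cite{PP}, the BSDE with terminal value $g(X_T)$ and driver $z\mapsto H(t,X,z)$ has a unique square integrable solution $(Y^H,Z^H)$.

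Each $H_i$ may depend on all of $z$, so we need an estimate for systems. The following is a special case of \cite[Proposition 3.2]{BDHPS}. Let $(Y,Z)$ be a square integrable solution of a multidimensional BSDE with terminal value zero. Suppose its driver satisfies $|F_t(z)|\le\varphi_t+L|z|$, where $0\le\varphi\in\dbL^2(\dbF;\dbR)$. Then
\begin{equation}\label{stability}
|Y_0|\le C_{L,T}\|\varphi\|_{3/2}.
\end{equation}

\begin{thm}\label{thm-Lipschitz}
Suppose that Assumption \ref{assum-standing} holds and that $\dbH$ has nonempty values. Let $\cH\subset\cH_L$ have the following property: for all $\eta\in\dbL^2(\dbF;\dbR^N)$, $Z\in\dbL^2(\dbF;\dbR^{dN})$ and $\e>0$, some $H\in\cH$ satisfies
\begin{equation}\label{approx}
\dbE\int_0^T\Big|\,|\eta_t-H(t,X,Z_t)|-d\big(\eta_t,\dbH(t,X_t,Z_t)\big)\Big|^2dt\le\e .
\end{equation}
Then $\dbV=\cl\{Y^H_0:H\in\cH\}$.
\end{thm}

\begin{proof}
We use \eqref{main}, which holds by Theorem \ref{thm-main} if $\dbH$ is continuous and by Theorem \ref{thm-general} in general. For $H\in\cH$, the driver $\eta_t:=H(t,X,Z^H_t)$ lies in every $\Xi_\e$, so $Y^H_0=Y^\eta_0\in\dbV$. Also, $\dbV$ is closed, by its definition and the triangle inequality. This proves one inclusion.

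Conversely, let $y\in\dbV$ and $0<\e<1$. Take $\eta\in\Xi_\e$ with $Y^\eta_0=y$, and take $H\in\cH$ satisfying \eqref{approx} with $Z=Z^\eta$. Then $\varphi_t:=|\eta_t-H(t,X,Z^\eta_t)|$ satisfies $\|\varphi\|_{3/2}\le C\sqrt\e$. The pair $(Y^\eta-Y^H,Z^\eta-Z^H)$ solves the BSDE with terminal value zero and driver
\[
F_t(z):=\eta_t-H(t,X,Z^\eta_t-z),\qquad |F_t(z)|\le\varphi_t+L|z| .
\]
By \eqref{stability}, $|y-Y^H_0|\le C\,C_{L,T}\sqrt\e$. Letting $\e\to0$ completes the proof.
\end{proof}

\begin{rem}
(i) For $\cH=\cH_L$, condition \eqref{approx} is \cite[Assumption 4.1]{QZ}, and we recover \cite[Theorem 4.2]{QZ}.

\smallskip\noindent
(ii) Suppose that $\dbH(\theta)=\cl\{H^n(\theta):n\ge1\}$, where each $H^n$ is measurable and $L$-Lipschitz in $z$. Let $\cH$ consist of the maps $H^{I(t,\mathbf x)}(t,\mathbf x_t,z)$, where $I$ is a progressively measurable index. The first $n$ with
\[
|\eta_t-H^n(t,X_t,Z_t)|<d\big(\eta_t,\dbH(t,X_t,Z_t)\big)+\sqrt{\e/T}
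\]
defines a progressively measurable process. It equals $I(t,X)$, $dt\times d\dbP$-a.e., for some such $I$. So \eqref{approx} holds, and we recover the separable case \cite[Theorem 4.8]{QZ}.

\smallskip\noindent
(iii) In particular, if $\dbH=\{H\}$ with $H$ uniformly Lipschitz in $z$, then $\dbV=\{Y^H_0\}$, as in \cite[Theorem 4.4]{QZ}. Here $H$ is measurable because its graph is closed.
\end{rem}

\end{document}
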